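# Digital Over-the-Air Aggregation Without Symmetric Gradient Noise: Design and Convergence Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit broadband digital aggregation (OBDA) lets $K$ edge devices vote over the air on the sign of each gradient coordinate. It is known to give the $K$-fold variance reduction of analog aggregation when the gradient noise is symmetric and unimodal. We determine how much of this gain can be kept when only the noise variance is bounded, for fixed channel parameters.

For non-convex losses we consider all memoryless, coordinate-wise quantizers and decoders followed by a constant-step sign update. Over a Gaussian channel, $K$ devices reduce the variance by at most order $K^{2/3}$ with BPSK and $K^{4/5}$ with QAM of any fixed order. For a lattice constellation in $r$ real dimensions the limit is $K^{2r/(2r+1)}$. A layered voting scheme attains the optimal number of rounds up to a squared logarithm. For BPSK over i.i.d. fading with truncated channel inversion, we find the optimal number of rounds up to a constant, and the loss is larger still.

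On quadratic losses, a polynomial loss from fading persists under arbitrary coding, device memory and feedback, provided that the channel estimates are imperfect or are used only for power control. Matching the analog accuracy then takes order $K$ rounds, whereas $O(\log K)$ rounds suffice over the Gaussian channel.

## I. Introduction

In *federated edge learning* (FEEL), a server trains a model from stochastic gradients held by $K$ wireless devices. If the devices transmit at once, the channel adds their signals, so the duration of a round does not grow with $K$ [2]. Zhu, Du, Gündüz and Huang [1] made this idea compatible with digital radios. In their *one-bit broadband digital aggregation* (OBDA), each device sends the sign of each gradient coordinate, and the server takes the sign of the received sum.

Let $L$ be the smoothness of the loss, $D$ its initial gap, and $\sigma$ the noise level of one device's gradient. For large $K$ and a tuned learning rate, the analysis in [1] bounds the average gradient norm over $N$ rounds by

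$$\bar G=O\Big(\sqrt{LD/N}+\sigma/\sqrt K\Big).\tag{1}$$

The second term is the error of an exact average. Its order is unaffected by channel noise, fading, or errors in the *channel state information* (CSI).

The bound assumes that the gradient noise is symmetric and unimodal, an assumption that averaging does not need. We ask whether a better quantizer or a larger constellation can extend (1) to all noise of bounded variance. Within the OBDA architecture neither can, and we find the rates that replace (1).

### A. Majority Vote Without Symmetry

The symmetry assumption comes from the analysis of signSGD [3]. Without it the plain sign can point the wrong way, and error feedback [4] and stochastic signs [5] have been proposed as repairs. Even a majority of unbiased random signs can be biased [6]. A recent analysis of majority vote needs no assumption on the shape of the noise, but gives no gain from $K$ [7]. These results do not limit the gain that another quantizer could achieve.

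### B. Estimation From Few Bits and Over the Air

The closest work is by Lau and Scarlett [8]. Suppose that each sample is reduced to one bit and the learner sees every bit separately. Once the mean is roughly located, order $\kappa^2\log\kappa$ samples are necessary and sufficient to estimate it within $\sigma/\kappa$. One-bit quantization alone therefore costs only a logarithm. Their estimator splits the line into geometrically growing regions, an idea that we borrow. They also note that a single fixed-range quantizer uses order $\kappa^4$ samples.

For Gaussian multiple access channels with an average power constraint, the lower bounds of [9], [10] scale as $K^{-1/2}$ up to logarithms. Thus neither quantization nor superposition has a known polynomial cost in these models. We show that together they do. The server cannot weight the bits of different devices differently, because it receives only their sum.

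### C. Contributions and Organization

Let $\epsilon$ be the target for $\bar G$ and put $\kappa=\sigma/\epsilon$. Consider memoryless coordinate-wise schemes with a constant-step sign update, at fixed channel parameters. The optimal number of rounds has order $(LD/\epsilon^2)(1+\Gamma)$, with $\Gamma$ as below. Over the *additive white Gaussian noise* (AWGN) channel this holds up to a factor $\log^2(2+\Gamma)$.

| Symbol per coordinate and channel | $\Gamma$ | Devices needed for $O(LD/\epsilon^2)$ rounds |
|---|---|---|
| BPSK, AWGN | $\kappa^2/K^{2/3}+\kappa^4/K^2$ | $\Theta(\kappa^3)$ |
| Any fixed square QAM, AWGN | $\kappa^2/K^{4/5}+\kappa^4/K^2$ | $\Theta(\kappa^{5/2})$ |
| BPSK, i.i.d. fading, perfect or imperfect CSI | $\kappa^4/K$ | $\Theta(\kappa^4)$ |

With symmetric unimodal noise, (1) needs only $O(\kappa^2)$ devices. On quadratic losses we also obtain tight bounds for wider classes of schemes.

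- **AWGN channel:** The exponents $2/3$ and $4/5$ persist for an arbitrary server that redesigns the coordinate-wise quantizers in every round, if the noise law may change between rounds.
- **Fading channel:** Among all BPSK protocols, with any coding, memory and feedback, the optimal error has order $\sigma[(KN)^{-1/2}+K^{-1/4}N^{-3/4}]$. Here the CSI must be imperfect or used only for power control.

The main new tool is Lemma 1, which bounds the information in a sum of arbitrarily quantized samples.

*Organization:* Section II gives the models and Section III the schemes. Sections IV and V treat AWGN and fading channels, and Section VI concludes. Proofs are in the Appendix.

## II. Learning and Communication Models

### A. Learning Model

The server minimizes $F:\mathbb R^q\to\mathbb R$, starting from $\mathbf w^{(0)}=\mathbf 0$. In each round, device $k$ draws a gradient estimate $\mathbf g_k$. We take $K$ even. As in [1], performance is measured by

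$$\bar G=\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla F(\mathbf w^{(n)})\|_1 .$$

### B. Communication Model

The constellation is a finite set $\mathcal Q\subset\mathbb Z^r$ containing $\{\pm1\}^r$. BPSK has $r=1$, and one square QAM symbol of any order has $r=2$. Larger $r$ covers several symbols per coordinate. When the devices send $x_1,\dots,x_K\in\mathcal Q$, the server receives

$$y=\sum_{k=1}^K a_kx_k+z,\qquad z\sim\mathcal N(0,\rho^{-1}I_r).\tag{2}$$

The AWGN channel has $a_k=1$. For fading we follow [1] and use BPSK with truncated channel inversion at a cutoff $g_{\sf th}>0$:

$$a_k=\mathbb 1\{|\hat h_k|^2\ge g_{\sf th}\}\,\mathrm{Re}(h_k/\hat h_k),\qquad \hat h_k=h_k+\Delta_k,\qquad h_k\sim\mathcal{CN}(0,1).$$

*Perfect CSI* means $\Delta_k=0$. *Imperfect CSI* means that $\Delta_k$ is independent of $h_k$, satisfies $|\Delta_k|\le\sqrt{g_{\sf th}}/2$, and has a density bounded away from zero on some disc. In both cases $0\le a_k\le3/2$ and $\mathbb Ea_k>0$. Gains are i.i.d. over devices and symbols, and channel noise is i.i.d. over symbols. Unless stated otherwise, CSI is used only for this power control.

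A *memoryless scheme* works as follows.

1. A random seed, known to all parties, is drawn afresh in each round. This includes private randomization as a special case.
2. Device $k$ maps $g_{k,i}$ and the seed to a symbol in $\mathcal Q$.
3. The server maps the resulting output $y_i$ and the seed to $v_i\in\{\pm1\}$.
4. The model is updated by $\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\mathbf v^{(n)}$.

The maps are arbitrary and may differ across devices and coordinates. They and $\eta>0$ may be tuned to all problem parameters, but are the same in every round. OBDA is a memoryless scheme.

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $\mathcal Q$, $\rho$, $g_{\sf th}$ and the law of $\Delta_k$.

## III. Layered Voting: System Design

We describe one coordinate. Let $u$ be a device's estimate divided by the bound $\sigma_i$ on its standard deviation. Write $\mathrm{clip}$ for projection onto $[-1,1]$. The parameters $t,A>0$ are chosen in the proofs.

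### A. Transmitter Design

For the AWGN channel, put $R=K^{1/(2r+1)}$ and define the thresholds

$$t_0=0,\qquad t_j=R^j\ \ (1\le j\le r),\qquad t_{r+1}=R^r+t .$$

Layer $j$ of $u$ is $f_j(u)=\min\{(u-t_{j-1})_+,\,t_j-t_{j-1}\}$. A *vote on layer $j$* occupies one real axis:

- Half of the devices send $+1$ with probability $f_j(u)/t_j$, and $-1$ otherwise.
- The other half send $-1$ with probability $f_j(-u)/t_j$, and $+1$ otherwise.

The default symbols of the two halves cancel over the air, so a rarely occupied layer produces little noise.

A shared fair coin selects one of two modes. In mode A, axis $j$ carries a vote on layer $j$ for $1\le j\le r$. In mode B, the first axis carries a vote on layer $r+1$, and the other axes are ignored.

Under fading the defaults no longer cancel. There we use a stochastic sign in the manner of [5]: each device sends a random sign with mean $\mathrm{clip}(u/t)$.

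### B. Receiver Design

From the output $y$ of a vote on layer $j$, the server forms $\hat\mu_j=t_jy/K$. Its statistic $\hat g$ is $\hat g_{\sf A}=\sum_{j\le r}\hat\mu_j$ in mode A and $\hat g_{\sf B}=\hat\mu_{r+1}$ in mode B. Under fading it is $\hat g=y$. In all cases the decoder is a dithered majority vote,

$$v=\mathrm{sign}(\hat g+AV),\qquad V\sim\mathrm{Unif}[-1,1].$$

Hence $\mathbb E[v\mid\hat g]=\mathrm{clip}(\hat g/A)$.

## IV. Convergence Analysis over AWGN Channels

### A. Basic Assumptions

We keep the first three assumptions of [1] and drop the fourth, on symmetric unimodal noise.

**Assumption 1 (Bounded Loss).** $F(\mathbf 0)-\inf F\le D$.

**Assumption 2 (Smoothness).** For all $\mathbf w,\mathbf w'$,
$$|F(\mathbf w')-F(\mathbf w)-\nabla F(\mathbf w)^T(\mathbf w'-\mathbf w)|\le\tfrac12\textstyle\sum_iL_i(w_i'-w_i)^2 .$$

**Assumption 3 (Variance Bound).** Each estimate at $\mathbf w$ is drawn independently from a law that depends only on $\mathbf w$. It has mean $\nabla F(\mathbf w)$, and its $i$-th coordinate has variance at most $\sigma_i^2$.

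The mini-batch size is absorbed into $\sigma_i$. Put $L=\sum_iL_i$ and $\sigma=\sum_i\sigma_i$. The theorems hold for every $q$, with $L_i=L/q$ and $\sigma_i=\sigma/q$.

Let $N^*(\epsilon)$ be the least $N$ for which some memoryless scheme has $\bar G\le\epsilon$ on every instance satisfying Assumptions 1–3.

### B. Convergence Analysis

**Theorem 1.** *Consider memoryless schemes over the AWGN channel. Let $\kappa=\sigma/\epsilon\ge1$ and $LD\ge150\epsilon^2$. Then*

$$c\,\frac{LD}{\epsilon^2}(1+\Gamma)\le N^*(\epsilon)\le C\,\frac{LD}{\epsilon^2}\big(1+\Gamma\log^2(2+\Gamma)\big),\qquad \Gamma=\frac{\kappa^2}{K^{2r/(2r+1)}}+\frac{\kappa^4}{K^2}.$$

*Proof:* See Appendix A. $\square$

The first term of $\Gamma$ comes from the next lemma. Write $\mathsf H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for the Hellinger distance. It is related to total variation by $\mathsf H^2/2\le\mathsf{TV}\le\mathsf H$.

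**Lemma 1.** *There are zero-mean laws $\nu_\vartheta$ of variance at most one, indexed by a box and continuous in total variation, and a prior on $\vartheta$, with the following property. Draw $\vartheta$ from the prior, and then draw $e_1,\dots,e_K$ i.i.d. from $\nu_\vartheta$. For any maps $\varphi_k:\mathbb R\to\mathcal Q$, the law $\bar P_g$ of $\sum_k\varphi_k(g+e_k)$ satisfies*

$$\mathsf H(\bar P_g,\bar P_{g'})\le CK^{r/(2r+1)}|g-g'|\qquad\text{for all }g,g'\in\mathbb R .$$

*The laws and the prior depend only on $K$ and $r$, and $C$ depends only on $\mathcal Q$.*

*Proof:* See Appendix B. $\square$

**Remark 1 (Effect of the Constellation).** The hard noise has $r+1$ widely separated scales, and a sum in $\mathbb Z^r$ must blur one of them. This happens even without channel noise. The exponent depends on the dimension of the constellation and not on its size, so passing from 4-QAM to 1024-QAM changes only the constants.

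**Remark 2 (Effect of Mini-Batches).** All noise laws in our lower bounds are infinitely divisible. For every batch size $n_b$, each is the law of an average of $n_b$ i.i.d. samples with coordinate variances at most $n_b\sigma_i^2$. Hence the central limit theorem does not restore (1) uniformly over sample distributions.

### C. Convergence Rate with an Arbitrary Server

In an *adaptive scheme*, the devices still quantize each coordinate of their current estimate separately. The server chooses the model and the quantizers in each round from everything it has received, and finally outputs any $\hat{\mathbf w}$.

We test such schemes on the *quadratic class*: $F(\mathbf w)=\frac{L}{2q}\|\mathbf w-\mathbf w^*\|_2^2$ with $|\partial_iF(\mathbf 0)|\le\sigma_i$ for all $i$.

**Theorem 2.** *Consider $N$-round adaptive schemes over the AWGN channel, on the quadratic class. Let the law in Assumption 3 also depend on the round, through an unknown sequence fixed in advance. Then*

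$$\inf_{\rm schemes}\ \sup_{\rm instances}\ \mathbb E\|\nabla F(\hat{\mathbf w})\|_1\asymp\sigma\Big(\frac1{K^{r/(2r+1)}N^{1/2}}+\frac1{K^{1/2}N^{1/4}}\Big).$$

*Proof:* See Appendix C. $\square$

**Remark 3 (Effect of Superposition).** For $N=1$ this is mean estimation from i.i.d. samples. Accuracy $\sigma/\kappa$ takes $\Theta(\kappa^3)$ one-bit devices when their bits are added. It takes order $\kappa^2\log\kappa$ when the bits are received separately [8].

## V. Convergence Analysis over Fading Channels

### A. Convergence Rate of Memoryless Schemes

**Theorem 3.** *Consider memoryless BPSK schemes over the fading channel, with perfect or imperfect CSI. Let $\kappa=\sigma/\epsilon\ge1$ and $LD\ge150\epsilon^2$. Then*

$$N^*(\epsilon)\asymp\frac{LD}{\epsilon^2}\Big(1+\frac{\kappa^4}{K}\Big).$$

*Proof:* See Appendix D. $\square$

**Remark 4 (Effect of Channel Fading).** A BPSK device transmits at full amplitude even when it has nothing to report. Random gains turn these symbols into noise of size $\sqrt K$, which hides the few devices holding large gradients. The option of silence removes this effect. With $\mathcal Q=\{0,\pm1\}$, the upper bound of Theorem 1 for $r=1$ holds over both fading channels (Appendix D).

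### B. Convergence Rate of General Protocols

In each round of a *general protocol*, every device draws one estimate at a point of its choice and sends $q$ BPSK symbols. A symbol may depend on all coordinates of all the device's estimates so far, on shared randomness, and on all earlier channel outputs. The server outputs any $\hat{\mathbf w}$. This class contains error feedback, local steps, sparsification, random rotations and channel codes.

**Theorem 4.** *Consider $N$-round general protocols over the fading channel, with perfect or imperfect CSI, on the quadratic class under Assumption 3. Then*

$$\inf_{\rm protocols}\ \sup_{\rm instances}\ \mathbb E\|\nabla F(\hat{\mathbf w})\|_1\asymp\sigma\Big(\frac1{\sqrt{KN}}+\frac1{K^{1/4}N^{3/4}}\Big).$$

*With imperfect CSI, this remains true if all parties know all the estimates $\hat h_k$ in advance and may use them in coding and decoding.*

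*Proof:* See Appendix E. $\square$

**Remark 5 (Effect on Latency).** Sending the estimates at $\mathbf w=\mathbf 0$ in analog form and averaging gives error $O(\sigma/\sqrt{KN})$ for every $N$. By Theorem 4, BPSK over the same channel reaches this order only when $N=\Omega(K)$. Over the AWGN channel, a general protocol reaches it whenever $2\lceil\log_2K\rceil\le N\le K$ (Appendix E). An arbitrarily small but fixed CSI error therefore suffices to make the required latency linear in $K$.

## VI. Concluding Remarks

Without symmetric noise, the number of devices that a memoryless digital scheme needs for the noise-free rate is $\Theta(\kappa^{2+1/r})$ over the AWGN channel and $\Theta(\kappa^4)$ for BPSK under fading.

Theorems 1–3 do not cover device memory or coding across coordinates, and Remark 5 shows that memory does help over the AWGN channel. The fading results concern a fixed cutoff and independent gains. The logarithmic gap in Theorem 1 and a tight non-convex version of Theorem 4 remain open.

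## Appendix

### A. Proof of Theorem 1

Two lemmas reduce the number of rounds to the mean of a single vote. The first is the usual descent argument [1], [3].

**Lemma 2.** *Let $\delta=1/(4\kappa)$ and $\beta>0$. Suppose that, for each coordinate and every admissible law with mean $g_i$, we have $\mathrm{sign}(g_i)\mathbb Ev_i\ge\beta$ if $|g_i|\ge\delta\sigma_i$, and $\mathrm{sign}(g_i)\mathbb Ev_i\ge-\beta$ otherwise. Then $N^*(\epsilon)\le\lceil8LD/(\beta\epsilon)^2\rceil$.*

*Proof:* In both cases $g_i\mathbb Ev_i\ge\beta(|g_i|-2\delta\sigma_i)$. By Assumption 2, round $n$ changes $\mathbb EF$ by at most
$$-\eta\beta\big(\mathbb E\|\nabla F(\mathbf w^{(n)})\|_1-\epsilon/2\big)+\eta^2L/2 .$$
Summing with $\eta=\sqrt{2D/(LN)}$ gives $\bar G\le\epsilon/2+\beta^{-1}\sqrt{2LD/N}$. $\square$

**Lemma 3.** *Fix a memoryless scheme with $q=1$, and let $\beta,\gamma>0$ with $LD\ge6\gamma^2$. Suppose that for every $|g|\le\gamma$ there is an admissible law with mean $g$ under which $\mathbb Ev=b(g)$, where $|b(g)-b(0)|\le\beta$. If $N\le LD/(100\beta^2\gamma^2)$, then some instance has $\bar G\ge\gamma/4$.*

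*Proof:* At a point $w$, use the law associated with $g=F'(w)$.

*Small steps: $\eta\le4\beta\gamma/L$.* Suppose $b(0)\le0$; otherwise replace the loss below by its mirror image. Put $W=D/(2\gamma)$ and
$$F'(w)=\min\{\gamma,(\gamma+L(w+W))_+\}.$$
This loss is $L$-smooth, and its gap is $D/2+\gamma^2/(2L)\le D$.

Until the iterate falls below $-W$, the votes are i.i.d. with mean at most $\beta$. Their total downhill drift is at most $N\eta\beta\le W/2$. By Kolmogorov's inequality, the centered walk reaches $W/2$ with probability at most
$$4N\eta^2/W^2\le2.56\,\gamma^2/(LD)<1/2 .$$
Hence $\bar G\ge\gamma/2$.

*Large steps: $\eta>4\beta\gamma/L$.* If $\eta L/\gamma\le\pi/2$, put $\omega=L/\gamma$. Otherwise take the largest $\omega\le L/\gamma$ for which $\omega\eta$ is an odd multiple of $\pi/2$. In both cases $\omega\ge L/(3\gamma)$ and $\beta|\cot\omega\eta|\le1/4$.

Consider the two losses with $F'(w)=\gamma\cos\omega w$ and $F'(w)=\gamma\sin\omega w$. Both are $L$-smooth, with gap at most $2\gamma/\omega\le D$. For either loss, $Z_n=\mathbb E\exp(2\mathrm i\omega w^{(n)})$ satisfies $Z_0=1$ and

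$$|Z_{n+1}-\lambda Z_n|\le\beta|\sin2\omega\eta|,\qquad\lambda=\cos2\omega\eta-\mathrm i\,b(0)\sin2\omega\eta .$$

Since $|\lambda|\le1$, every partial sum of $\sum_m\lambda^m$ has modulus at most $2/(1-\cos2\omega\eta)$. Unrolling the recursion gives

$$\Big|\frac1N\sum_{n<N}(Z_n-\lambda^n)\Big|\le2\beta|\cot\omega\eta|\le\frac12 .$$

The two losses have $F'(w)^2/\gamma^2=(1\pm\cos2\omega w)/2$ and share the same $\lambda$. Choose the one with $\pm\mathrm{Re}\sum_{n<N}\lambda^n\ge0$. The time average of $\mathbb EF'^2/\gamma^2$ is then at least $1/4$. Finally, $|F'|\ge F'^2/\gamma$. $\square$

**Lower bound.** It suffices to treat $q=1$. For general $q$, add one-dimensional instances with parameters $(L,D,\sigma,\epsilon)/q$, which leaves $\kappa$ and $LD/\epsilon^2$ unchanged. Rescale so that $\sigma=1$, and put $\gamma=5\epsilon=5/\kappa$. Lemma 3 applies with each of three values of $\beta$.

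1. The value $\beta=2$ is always valid.

2. Let $b(g)$ be the prior average of $\mathbb Ev$ when the estimates are $g+e_k$ with $e_k\sim\nu_\vartheta$. Lemma 1, applied for each seed, gives $|b(g)-b(0)|\le CR^r|g|$. For fixed $g$, the mean vote is continuous in $\vartheta$ on a connected set. So it equals $b(g)$ at some deterministic $\vartheta(g)$. Thus $\beta=CR^r\gamma$ is valid.

3. For $g\ne0$, let each estimate be $\Pi/g$ with $\Pi\sim\mathrm{Poisson}(g^2)$. It has mean $g$ and variance one. For $g=0$, let it be zero. With the same seed, the expected number of devices whose symbols differ between the two cases is at most $Kg^2$. Changing one symbol changes the output law by at most $C$ in total variation. Thus $\beta=CK\gamma^2$ is valid.

The third construction is the standard rare-outlier example, used for local privacy in [11]. Taking the smallest $\beta$ proves the lower bound.

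**Upper bound.** Use layered voting, and first suppose that $g=\mathbb Eu$ satisfies $|g|\le1$. Then $\mathbb Eu^2\le2$, and for every $\tau>0$,

$$\mathbb E(|u|-\tau)_+\le\frac{\mathbb Eu^2}{4\tau}\le\frac1{2\tau}.\tag{3}$$

We have $\mathbb E\hat\mu_j=\mathbb E[f_j(u)-f_j(-u)]$. Also, $\sum_{j\le J}[f_j(u)-f_j(-u)]$ is the projection of $u$ onto $[-t_J,t_J]$. So (3) gives

$$|\mathbb E\hat g_{\sf A}-g|\le R^{-r},\qquad|\mathbb E\hat g_{\sf B}|\le R^{-r},\qquad|\mathbb E\hat g_{\sf A}+\mathbb E\hat g_{\sf B}-g|\le\frac1{2t}.\tag{4}$$

Put $s=R^{-r}+t_{r+1}/K\le2R^{-r}+t/K$. The statistic $\hat\mu_j$ is a Gaussian term of variance at most $s^2/\rho$ plus $K$ independent terms bounded by $2s$. The total variance of those $K$ terms is at most $2t_j\mathbb Ef_j(|u|)/K$.

By (3) and $\mathbb E|u|\le\sqrt2$, this variance is at most $3R/K=3R^{-2r}$ for $j\le r$. For $j=r+1$ it is at most $t_{r+1}/(KR^r)\le s^2$. Bernstein's inequality and a union bound over layers now give, in both modes,

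$$\mathbb P(|\hat g-\mathbb E\hat g|>xs)\le Ce^{-cx}\qquad(x>0).\tag{5}$$

Take $t=2/\delta$ and $A=\delta+C_1s\log(2+s/\delta)$ with $C_1$ large. For $|g|\le\delta$, (4) and (5) give $\mathbb E(|\hat g|-A)_+\le\delta/8$ in both modes. Averaging over the modes,

$$\Big|\mathbb Ev-\frac g{2A}\Big|\le\frac{\delta}{4A}=:\beta .$$

This verifies the hypothesis of Lemma 2 for $|g|\le\delta$, including the endpoints. Shifting the law of $u$ upward stochastically increases every symbol, and hence $v$. So the hypothesis holds for all $g$. Since $s/\delta\le C\sqrt\Gamma$, we obtain $\beta^{-2}\le C(1+\Gamma\log^2(2+\Gamma))$. $\square$

### B. Proof of Lemma 1

**Step 1: The noise family.** Recall that $K=R^{2r+1}$. Let $\theta_0\in\mathbb R$ and $\theta_j\in[R^{-j},2R^{-j}]$ for $1\le j\le r$. Define

$$G=\theta_0+\Lambda+\sum_{j=1}^rR^j\Pi_j,\qquad\Pi_j\sim\mathrm{Poisson}(p_j),\quad p_j=\theta_jR^{-j},$$

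where $\Lambda$ has density $e^{-|x|}/2$ and all terms are independent. Then $\mathbb EG=\sum_{j=0}^r\theta_j$ and $\mathrm{Var}\,G\le2+2r$.

The law of $G-\mathbb EG$ depends only on $\vartheta=(\theta_1,\dots,\theta_r)$. Dividing this variable by $\sqrt{2+2r}$ gives $\nu_\vartheta$. We omit that scaling, which affects only $C$.

Let $G_1,\dots,G_K$ be i.i.d. copies of $G$, and let $P_\theta$ be the law of $S=\sum_k\varphi_k(G_k)$. The density of the latent vector $(\theta_0+\Lambda,\Pi_1,\dots,\Pi_r)$ is positive and continuously differentiable in $\theta$ as an element of $L^1$. So $P_\theta$ is continuously differentiable and has a fixed finite support.

Let $I_j(\theta)$ be the Fisher information of $P_\theta$ for $\theta_j$. Fix $g$ and put $\Theta_g=\{\theta:\sum_j\theta_j=g\}$. We shall find one index $j\in\{0,\dots,r\}$ such that

$$I_j(\theta)\le CR^{2r}\quad\text{for all }\theta\in\Theta_g.\tag{6}$$

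**Step 2: Symmetrization.** Put $T=\mathrm{sign}\,\Lambda$ if $j=0$, and $T=\Pi_j$ otherwise. The latent score for $\theta_j$ is $T-\mathbb ET$ times a positive factor that is at most $R^j$.

Give each device two independent copies of the latent vector, marked $+$ and $-$, and let a fair sign $\xi_k$ select the real one. Let $\mathcal F$ be generated by all the copies, and set

$$d_k=\varphi_k(G_k^+)-\varphi_k(G_k^-),\qquad\tau_k=T_k^+-T_k^- .$$

The score of $S$ is the conditional expectation of the total latent score. The unselected copies are independent of $S$, so their values of $T$ can replace $\mathbb ET$ in that expectation. By Jensen's inequality,

$$\sqrt{I_j(\theta)}\le R^j\,\Big\|\sum_k\tau_k\,\mathbb E[\xi_k\mid S,\mathcal F]\Big\|_2 .\tag{7}$$

Given $\mathcal F$, observing $S$ is equivalent to observing $\sum_k\xi_kd_k$. Call $d_k\in\mathcal Q-\mathcal Q$ the *type* of device $k$, and let $n_d$ count the devices of type $d$. By symmetry, $\mathbb E[\xi_k\mid S,\mathcal F]$ takes a common value $U_d$ on all devices of type $d$. We have $U_0=0$, and we set $U_d=0$ when $n_d=0$.

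The sum in (7) is therefore $\sum_{d\ne0}Y_dU_d$, where $Y_d=\sum_{k:d_k=d}\tau_k$. With $B_\infty=\max_k|\tau_k|$ and $B_1=\sum_k|\tau_k|$,

$$|Y_d|\le\min\{B_\infty n_d,\,B_1\}.\tag{8}$$

**Step 3: Frequent types hide every type in their span.** Write $\|\cdot\|_{\mathcal F}$ for the conditional $L^2$ norm, and $\xi_I=\prod_{k\in I}\xi_k$. The variable $\mathbb E[\xi_I\mid S,\mathcal F]$ depends on $I$ only through the number of its devices of each type. If $m$ sets share these numbers, averaging their orthonormal products gives

$$\|\mathbb E[\xi_I\mid S,\mathcal F]\|_{\mathcal F}\le m^{-1/2}.\quad\text{In particular,}\quad\|U_d\|_{\mathcal F}\le n_d^{-1/2}.\tag{9}$$

Let $\mathcal H$ be a set of nonzero types, and put $n_{\mathcal H}=\min_{e\in\mathcal H}n_e$. We claim that every nonzero type $d\in\mathrm{span}\,\mathcal H$ with $n_d\ge1$ satisfies

$$\|U_d\|_{\mathcal F}\le C\big((1+n_{\mathcal H})^{-1/2}+n_d^{-1}\big).\tag{10}$$

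For $d\in\mathcal H$ this follows from (9). Otherwise, since types are integer vectors, there is an integer relation
$$\sum_{e\in\mathcal H\cup\{d\}}z_e\,e=0,\qquad z_d\ge1,\qquad\sum_e|z_e|\le M .$$
There are finitely many pairs $(d,\mathcal H)$, so $M$ depends only on $\mathcal Q$. Put $n=\min\{n_d,n_{\mathcal H}\}$. If $n<M$, then (10) follows from $|U_d|\le1$.

If $n\ge M$, choose a set $\mathcal P$ with $|z_e|$ devices of each type $e$, and put $o_k=\mathrm{sign}\,z_{d_k}$ on it. Then $\sum_{k\in\mathcal P}o_kd_k=0$. The sign patterns $o$ and $-o$ on $\mathcal P$ make the same contribution to $S$, so they are equally likely given $(S,\mathcal F)$. Expanding $\prod_{\mathcal P}(1+o_k\xi_k)-\prod_{\mathcal P}(1-o_k\xi_k)$ yields

$$\sum_{I\subseteq\mathcal P,\ |I|\text{ odd}}\Big(\prod_{k\in I}o_k\Big)\mathbb E[\xi_I\mid S,\mathcal F]=0 .$$

The singletons contribute $z_dU_d+\sum_{e\in\mathcal H}z_eU_e$. Every other $I$ shares its type counts with at least $(n/M)^3$ sets. So (9) gives $\|U_d\|_{\mathcal F}\le C(n_{\mathcal H}^{-1/2}+n^{-3/2})$, which implies (10).

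**Step 4: Choice of the scale.** Fix $\theta^\circ\in\Theta_g$ and define

$$\mathcal H_l=\{d\ne0:\mathbb E_{\theta^\circ}n_d>R^{2l}\},\qquad l=0,\dots,r+1 .$$

Their spans are $r+2$ nested subspaces of $\mathbb R^r$. Hence $\mathrm{span}\,\mathcal H_l=\mathrm{span}\,\mathcal H_{l+1}$ for some $l\le r$. **We choose $j=r-l$.**

Within $\Theta_g$, the parameter $\theta_0$ varies by at most $r$, and each Poisson mean varies by a factor of at most two. So the likelihood ratio of one device's two copies is bounded when all their Poisson counts are at most $r$. Some count exceeds $r$ with probability at most $CR^{-2r-2}\le C/K$. Thus $\mathbb E_\theta n_d\le C\,\mathbb E_{\theta'}n_d+C$ for all $\theta,\theta'\in\Theta_g$. Throughout $\Theta_g$, therefore,

$$\mathbb En_d\le CR^{2l}\ \ (d\notin\mathcal H_l,\ d\ne0),\qquad1+\mathbb En_e\ge cR^{2l+2}\ \ (e\in\mathcal H_{l+1}).\tag{11}$$

**Step 5: Proof of (6).** We first show that

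$$\|B_\infty\|_4\le C,\qquad\|B_1\|_4\le CR^{2l+1}.\tag{12}$$

For $j=0$ this follows from $|\tau_k|\le2$ and $l=r$. For $j\ge1$,
$$\mathbb EB_\infty^4\le r^4+2K\sum_{m>r}m^4\,\frac{p_j^m}{m!}\le r^4+CKp_j^{r+1}\le C .$$
Moreover, $B_1$ is at most a Poisson variable with mean $2Kp_j\le4R^{2l+1}$. This proves (12).

Each $n_d$ is a sum of independent Bernoulli variables. Hence $\|n_d\|_2\le1+\mathbb En_d$, and

$$\mathbb E(1+n_d)^{-2}\le2\int_0^1x\,\mathbb E(1-x)^{n_d}\,dx\le2\int_0^1xe^{-x\mathbb En_d}\,dx\le\frac C{(1+\mathbb En_d)^2}.\tag{13}$$

For nonzero $d\notin\mathcal H_l$, equations (8), (9), (11) and (12) give

$$\|Y_dU_d\|_2\le\|B_\infty\|_4\,\|n_d\|_2^{1/2}\le CR^l .$$

For $d\in\mathcal H_l$, apply (10) with $\mathcal H=\mathcal H_{l+1}$. Together with (8) and (11)–(13), this gives

$$\|Y_dU_d\|_2\le C\|B_1\|_4\,\|(1+n_{\mathcal H})^{-1/2}\|_4+C\|B_\infty\|_2\le CR^{2l+1}R^{-l-1}+C\le CR^l .$$

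There are boundedly many types, so (7) yields $\sqrt{I_j(\theta)}\le CR^{j+l}=CR^r$. This is (6).

**Step 6: Averaging over the prior.** We use the integration by parts behind the van Trees inequality [12]. Let $\theta_1,\dots,\theta_r$ be independent, with densities
$$\phi_m(x)=2R^m\sin^2(\pi R^mx)\quad\text{on }[R^{-m},2R^{-m}].$$
These vanish at the endpoints and have $\int\phi_m'^2/\phi_m=4\pi^2R^{2m}$. Set $\theta_0=g-\sum_{m\ge1}\theta_m$.

Then $\bar P_g=\mathbb E_\vartheta P_\theta$ and $\partial_g\bar P_g=\mathbb E_\vartheta\,\partial_0P_\theta$. For $j\ge1$, the derivative in $\theta_j$ along $\Theta_g$ is $\partial_j-\partial_0$. Integrating it by parts gives

$$\partial_g\bar P_g=\mathbb E_\vartheta\big[\partial_jP_\theta+P_\theta\,\phi_j'(\theta_j)/\phi_j(\theta_j)\big].$$

Use the formula that corresponds to the index in (6). By Cauchy–Schwarz, the Fisher information of $\bar P_g$ is at most
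$$2\sup_{\Theta_g}I_j+8\pi^2R^{2r}\le CR^{2r}.$$
So $\|\partial_g\sqrt{\bar P_g}\|_2\le CR^r$ for every $g$. Integrating in $g$ finishes the proof. $\square$

### C. Proof of Theorem 2

Rescale so that $F=\frac12\|\mathbf w-\mathbf w^*\|_2^2$, $\sigma_i=1$ and $\|\mathbf w^*\|_\infty\le1$.

**Upper bound.** Keep the model at $\mathbf 0$, where the gradient is $-\mathbf w^*$, and take $t=K^{1/2}N^{1/4}$. Form $\lfloor N/2\rfloor$ pairs of rounds, and run the two modes in random order within each pair.

By (4) and (5), the statistic $\hat g_{\sf A}+\hat g_{\sf B}$ of a pair has bias at most $1/(2t)$ and variance at most $Cs^2$. The random order makes this true even if the two rounds have different noise laws. The pairs are independent, so their average has error at most $1/(2t)+Cs/\sqrt N$ per coordinate, as required. For $N=1$, use mode A alone.

**Lower bound.** Draw $\mathbf w^*$ uniformly from $\{0,\mu\}^q$, and use noise that is independent across coordinates. Suppose that, for every model and all quantizers, changing $w_i^*$ changes the law of one round's $i$-th output by at most $1/(2\sqrt N)$ in Hellinger distance.

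Conditioning round by round, the two transcript laws then have Hellinger affinity at least $(1-\frac1{8N})^N\ge7/8$. Their total variation distance is thus at most $1/2$, so $\mathbb E|\hat w_i-w_i^*|\ge\mu/4$. We verify the supposition for two values of $\mu$.

First, draw $\vartheta$ independently for each round and coordinate, and use the noise $\nu_\vartheta$. Lemma 1 permits $\mu=cR^{-r}N^{-1/2}$. The worst fixed sequence of laws is at least as hard as this random one.

Second, let the estimate be $w_i$ if $w_i^*=0$, and $w_i-\Pi/\mu$ with $\Pi\sim\mathrm{Poisson}(\mu^2)$ otherwise. Given the seed, the output in the first case has a Gaussian law $P_0$. In the second case, split according to whether zero, one or more devices have $\Pi\ne0$. The output law is then

$$(1-\pi_1-\pi_2)P_0+\pi_1P_1+\pi_2P_2,\qquad\pi_1\le K\mu^2,\quad\pi_2\le(K\mu^2)^2 .$$

Here $P_1$ is a mixture of bounded shifts of $P_0$, so $\chi^2(P_1\|P_0)\le C$. The Hellinger distance is therefore at most $C\pi_1+\sqrt{2\pi_2}\le CK\mu^2$. This permits $\mu=cK^{-1/2}N^{-1/4}$. $\square$

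### D. Proof of Theorem 3

The next lemma extracts fair signs from the gains, in the manner of the Bernoulli part decomposition [13].

**Lemma 4.** *For each use of the fading channel, one can define side information $\Omega$ about the gains, and $m=m(\Omega)\sim\mathrm{Bin}(K,\lambda)$ with a constant $\lambda>0$, such that the following hold given $\Omega$.*

*(a) Two inputs that differ in $J$ places give output laws within $CJ/\sqrt{m+1}$ in total variation.*

*(b) If all but $J$ of the input symbols are fixed, the mutual information between input and output is at most $C(J^2+1)/(m+1)$.*

*With imperfect CSI, $\Omega$ includes all the $\hat h_k$. In both cases $\mathbb E[1/(m+1)]\le1/(\lambda K)$.*

*Proof:* Let $\xi_k$ be fair signs and $V,V_k$ be uniform on $[-1,1]$, all independent.

With perfect CSI, $a_k$ is Bernoulli with mean $\alpha=e^{-g_{\sf th}}$. Mark each device with probability $\lambda=2\min\{\alpha,1-\alpha\}$. We may take $a_k=\frac12+\frac12\xi_k$ for marked devices, and a constant in $\{0,1\}$ for the others. Put $\ell=1/2$.

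With imperfect CSI, consider the event $g_{\sf th}\le|\hat h_k|^2\le g_{\sf th}+1$. On this event, the conditional density of $\Delta_k$ given $\hat h_k$ is uniformly bounded below on a disc. So $a_k=1-\mathrm{Re}(\Delta_k/\hat h_k)$ has conditional density bounded below on an interval of fixed length $4\ell$, with center $b_k=b(\hat h_k)$. We can therefore mark each device with a constant probability $\lambda$ so that, given the mark and $\hat h_k$, we have $a_k=b_k+\ell(\xi_k+V_k)$.

Let $\Omega$ consist of the marks, the gains of unmarked devices and, with imperfect CSI, the $\hat h_k$. Let $m$ count the marks. In both cases write $b_k=\mathbb E[a_k\mid\Omega]\in[0,3/2]$.

If $m=0$, both claims follow from the Gaussian noise in (2). If $m\ge1$, note that multiplication by $x_k=\pm1$ preserves the law of $(\xi_k,V_k)$. Hence the output can be simulated, without knowing the input, from

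$$y'=\ell^{-1}\sum_kb_kx_k+\Sigma_m+V,$$

where $\Sigma_m$ is a sum of $m$ fair signs. With perfect CSI, round $\ell y'$ to the nearest integer and add $z$. With imperfect CSI, add the other $m-1$ uniform terms and $z$ to $\ell y'$.

Changing $J$ symbols shifts $y'$ by at most $3J/\ell$. The density of $\Sigma_m+V$ is unimodal and bounded by $m^{-1/2}$, which proves (a).

The entropy of $\mathrm{Bin}(m,\frac12)$ is $\frac12\log(\pi em/2)+O(1/m)$ [14]. So $\Sigma_m+V$ has differential entropy at least $\frac12\log(2\pi em)-C/m$. In case (b), $\mathrm{Var}\,y'\le m+\frac13+(3J/\ell)^2$. The Gaussian upper bound on the entropy of $y'$ now proves (b). The last assertion is the standard binomial bound. $\square$

**Lower bound.** Use the third construction in Appendix A. On average at most $Kg^2$ symbols change, independently of the gains. By Lemma 4(a), $|b(g)-b(0)|\le C\sqrt Kg^2$. Apply Lemma 3 with $\beta=\min\{2,C\sqrt K\gamma^2\}$.

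**Upper bound.** Use the stochastic sign with $t=1/\delta$ and $A=C_2\sqrt K$. The symbols are i.i.d. signs with mean $\mu=\mathbb E\,\mathrm{clip}(u/t)$. Hence $\mathbb Ev=\Psi(\mu)$ for an odd nondecreasing function $\Psi$.

By (3) and monotonicity under shifts, $\mu\ge\delta^2/2$ when $g\ge\delta$, and $\mu\ge-\delta^2/2$ when $g\ge0$. Negative $g$ is symmetric. So Lemma 2 applies with $\beta=\Psi(\delta^2/2)$. It remains to show that $\Psi(\mu)\ge c\sqrt K\mu$ for $0\le\mu\le K^{-1/2}$.

Generate each symbol by forcing it to $+1$ with probability $\mu$ and making it fair otherwise. Then $y=T+W$, where $T\ge0$ is the total gain of the forced devices. Given the gains and the forced set, $W$ is symmetric. For large $C_2$ it satisfies $|W|\le A/2$ with conditional probability at least $3/4$.

For $x\ge0$, the quantity $\frac12[\mathrm{clip}(x+w)+\mathrm{clip}(x-w)]$ is nonnegative. When $|w|\le1/2$, it is at least $\min\{x,\frac12\}\ge x-x^2/2$. Also, $\mathbb ET=K\mu\,\mathbb Ea_1$ and $\mathbb ET^2\le\frac92K^{3/2}\mu$. Therefore, for large $C_2$,

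$$\Psi(\mu)\ge\frac34\sqrt K\mu\Big(\frac{\mathbb Ea_1}{C_2}-\frac9{4C_2^2}\Big)\ge c\sqrt K\mu .\qquad\square$$

**The claim in Remark 4.** To vote on layer $j$, send $\mathrm{sign}(u)$ with probability $f_j(|u|)/t_j$ and stay silent otherwise. Put $\hat\mu_j=t_jy/(K\mathbb Ea_1)$. This has the same mean as in Appendix A, and the same bounds on its terms and variance up to constants. It is monotone under shifts because $a_k\ge0$. The upper-bound proof in Appendix A therefore applies.

### E. Proof of Theorem 4

Rescale as in Appendix C.

**Lower bound.** Let $0<p\le1$. Draw $\boldsymbol\zeta$ uniformly from $\{\pm1\}^q$ and put $\mathbf w^*=\sqrt p\,\boldsymbol\zeta$. The estimate at $\mathbf w$ is $\mathbf w-\boldsymbol\zeta\Pi/\sqrt p$, with one variable $\Pi\sim\mathrm{Poisson}(p)$ shared by all its coordinates. This satisfies Assumption 3.

Call a device *informed* if any of its $N$ Poisson variables is nonzero, and let $J$ count the informed devices. Then $\mathbb EJ^2\le1+2(KNp)^2$.

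First take $p=1/(KN)$. With probability $1/e$ no device is informed, and then $\hat{\mathbf w}$ is independent of $\boldsymbol\zeta$. The error is thus at least $q/(e\sqrt{KN})$. For any constant $c_0>0$, this proves the lower bound when $N>c_0K$.

Now let $N\le c_0K$ and $p=c_0K^{-1/2}N^{-3/2}$. Let $\mathcal W$ collect all the Poisson variables, all randomness of the protocol, and the side information of Lemma 4 for all $qN$ symbols. It is independent of $\boldsymbol\zeta$. With imperfect CSI it includes every channel estimate.

Given $\mathcal W$ and the earlier outputs, the symbols of uninformed devices are fixed. Since $J$ is independent of the gains, the chain rule and Lemma 4(b) give

$$I(\boldsymbol\zeta;\hat{\mathbf w})\le I(\boldsymbol\zeta;\text{outputs}\mid\mathcal W)\le CqN\,\frac{1+(KNp)^2}{K}\le Cq(c_0+c_0^2)\le\frac q8$$

for small $c_0$. The $\zeta_i$ are independent, so $\sum_iI(\zeta_i;\hat w_i)\le q/8$. Pinsker's inequality gives
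$$\mathbb E[\zeta_i\,\mathrm{sign}\,\hat w_i]\le\sqrt{2I(\zeta_i;\hat w_i)},$$
whose average over $i$ is at most $1/2$. On average a quarter of the signs are therefore wrong, and $\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|_1\ge q\sqrt p/4$.

**Upper bound.** Each device averages its first $\lceil N/2\rceil$ estimates at $\mathbf 0$. A coordinate $\bar u$ of this average has mean $-w_i^*\in[-1,1]$ and variance at most $2/N$.

Put $t=1+(K/N)^{1/4}$. From round $\lceil N/2\rceil$ onward, the device sends independent signs with mean $\mathrm{clip}(\bar u/t)$. The server averages $-ty/(K\mathbb Ea_1)$ over these rounds, of which there are at least $N/2$.

By the first inequality of (3), applied to $\bar u-\mathbb E\bar u$, the bias is at most
$$\frac{2/N}{4(t-1)}=\tfrac12K^{-1/4}N^{-3/4}.$$
The variance is at most $Ct^2/(KN)$, and $t/\sqrt{KN}=(KN)^{-1/2}+K^{-1/4}N^{-3/4}$. $\square$

**The AWGN claim in Remark 5.** Use the same local averages with $t=1+\sqrt{K/N}\le2\sqrt{K/N}$. Expand $\mathrm{clip}(\bar u/t)=\sum_{b\ge1}2^{-b}x_b$ with $x_b=\pm1$, and send the first $\lceil\log_2K\rceil$ digits in successive rounds. The server outputs $-(t/K)\sum_b2^{-b}y_b$. Clipping and sampling each contribute $O(1/\sqrt{KN})$ per coordinate. The omitted digits and the channel noise contribute $O(t/K)=O(1/\sqrt{KN})$.
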